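# On the Limits of Gain Adaptation in Non-Stochastic Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a controller $u_t=-K_tx_t$, with the gain $K_t$ adapted online, can match the best fixed gain in hindsight. Zhou and Tzoumas use such controllers for safe control, and bound their regret against comparators that restart from the controller's state at every step. We let the comparator follow its own trajectory, and show that in general *no adaptation rule* then has sublinear regret. For every controllable system with at least three states and every fixed positive-definite quadratic loss, bounded adaptive noise forces regret $\Omega(T)$, although unrestricted controllers achieve polylogarithmic regret. For convex losses, a convex set of contractive gains admits sublinear regret if and only if it is quadratically invariant. For every other such set, under mild rank conditions, the minimax regret is $\Theta(\sqrt T+T/(1+h))$ when the adversary sees the inputs with delay $h$.

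## I. Introduction

Robots that operate in gusts and waves need to retune their feedback as they move. Doing so reliably poses two challenges.

*Challenge I: Certifiable Feedback.* Stability and safety are easy to certify for a law $u_t=-K_tx_t$, since contraction and constraint satisfaction are convex conditions on $K_t$. The Safe-OGD algorithm of Zhou and Tzoumas [1] exploits this by projecting gradient steps onto a set of certified gains.

*Challenge II: Lasting Effects of Past Gains.* A different gain would have led to different states. The regret in [1, Definition 1] leaves out this effect, since its comparator acts for one step from the controller's state. The standard *policy regret* [2] runs the comparator in closed loop from the start.

The usual response to Challenge II is to replace gains by disturbance-action controllers [2], [3], because the closed-loop loss is non-convex in the gain. That is a computational reason. We ask whether there is also a fundamental one:

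> Given unlimited memory and computation, can a controller of the form $u_t=-K_tx_t$ achieve sublinear policy regret against the best fixed gain?

**Contributions.** We answer the question as follows.

- *Algorithmic Contributions:* We give a randomized gain-adaptation rule with regret $O(\sqrt T+T/h)$ against an adversary with delay $h\ge1$ (Theorem 1). It is assembled from known tools.
- *Technical Contributions:* We prove a matching lower bound for gain sets that are not quadratically invariant, and linear regret when $h=0$, which is the order of play in [1] (Theorem 2 and Corollary 1). We then prove that linear regret persists for one fixed, known quadratic loss, even when the adapted gains are unbounded (Theorem 3).

## II. Related Work

We review (i) non-stochastic control, (ii) online selection of policies, and (iii) the tools we borrow.

**Non-stochastic control.** Disturbance-action controllers achieve policy regret $\tilde O(\sqrt T)$ for convex losses [2], [6], and $O(\log^3T)$ for known quadratic losses under adaptive noise [3]. Safety constraints are treated in [1], [4], [5]. Xu [7] studies which systems and benchmark classes admit sublinear regret. Our benchmark is known to be learnable, and the restriction is on the form of the controller.

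**Online selection of policies.** Lin et al. [8] obtain $O(\sqrt T)$ policy regret when the closed-loop loss is convex in the policy parameters, and local regret otherwise. Randomized selection among feedback laws appears in [9], [10], and switching among finitely many controllers in [11]. The closest algorithm to ours is that of [10], which uses non-convex Follow-the-Perturbed-Leader (FTPL) [12], [13] against an oblivious adversary. We know of no earlier lower bound that separates gain adaptation from unrestricted control.

**Lower bounds in online learning.** Deterministic learners fail on finite action sets [14], and an adversary that penalizes the last action defeats learners that rarely switch [15]. These arguments do not apply directly here: the losses are convex, the available inputs form a convex set, and the gain may change at every step. Theorem 2 uses the second idea, after deriving both an excluded region and a switching cost from the dynamics.

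**Quadratic invariance.** Rotkowitz and Lall [16] introduced this condition in decentralized control to guarantee that the set of closed-loop maps is convex. Lessard and Lall [17] proved a converse. We show that it also determines whether gains can be learned online.

## III. Problem Formulation

**Linear System.** We consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad \|w_t\|\le W, \tag{1}$$

where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and $A$, $B$, $W>0$ are known. After choosing $u_t$, the controller observes $w_t$ and a loss function $c_t$, and pays $c_t(x_{t+1},u_t)$. We write $A_K\triangleq A-BK$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Definition 1 (Gain-Adaptive Controller).** A controller is *gain-adaptive* if $u_t=-K_tx_t$, where $K_t$ is any function of the past and of private randomness. It is *$\mathcal K$-valued* if $K_t\in\mathcal K$ always.

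**Definition 2 (Delay).** An adversary has *delay* $h\in\{0,1,\dots\}$ if $(w_t,c_t)$ is a function of $u_1,\dots,u_{t-h}$ and of private randomness.

An adversary with $h\ge T$ is oblivious. Against a deterministic controller, such as Safe-OGD, the delay is irrelevant because the inputs can be computed in advance.

The next two assumptions hold everywhere except in Section V-C.

**Assumption 1 (Contractive Gains).** $\mathcal K$ is compact, convex, and not a singleton. For some $\kappa>0$ and $\gamma\in(0,1)$, every $K\in\mathcal K$ satisfies $\|K\|\le\kappa$ and $\|A_K\|\le\rho\triangleq1-\gamma$.

**Assumption 2 (Losses).** Each $c_t$ is convex and $1$-Lipschitz.

**Remark 1 (Safety).** Assumption 1 covers the gain set of [1] when its safety constraints are inactive. It also allows closed convex constraints $x_t\in\mathcal S$ and $u_t\in\mathcal U$, with $0\in\mathcal S$. To enforce them, include in $\mathcal K$ the convex conditions $-K\mathcal S\subseteq\mathcal U$ and $A_K\mathcal S+w\subseteq\mathcal S$ for all $\|w\|\le W$. Every $\mathcal K$-valued controller is then safe.

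**Control Performance Metric.** Let $(x^K_t,u^K_t)$ be the trajectory of (1) under the fixed gain $K$ and the realized noise. Set $F_t(K)\triangleq c_t(x^K_{t+1},u^K_t)$.

**Definition 3 (Policy Regret).**

$$\operatorname{Regret}_T\triangleq\sum_{t=1}^Tc_t(x_{t+1},u_t)-\min_{K\in\mathcal K}\sum_{t=1}^TF_t(K).$$

**Problem 1 (Non-Stochastic Control by Gain Adaptation).** Determine the order of $\mathcal R_T(h)\triangleq\inf\sup\mathbb E[\operatorname{Regret}_T]$, where the infimum is over $\mathcal K$-valued controllers and the supremum is over adversaries with delay $h$.

The answer depends on the following property.

**Definition 4 (Quadratic Invariance).** Let $\mathcal D\triangleq\operatorname{span}(\mathcal K-\mathcal K)$. The set $\mathcal K$ is *quadratically invariant* (QI) if

$$\Delta A_K^jB\Delta=0\qquad\text{for all }K\in\mathcal K,\ \Delta\in\mathcal D,\ j\ge0. \tag{2}$$

This is the condition $\Delta G\Delta\in\mathcal D$ of [16] for $G(z)=(zI-A_K)^{-1}B$, because a strictly proper transfer matrix is constant only if it is zero. It holds, for example, when only feedforward gains from an exogenous subsystem are adapted. It fails whenever $B\ne0$ and $\mathcal K$ has non-empty interior, as $\Delta=B^\top$ and $j=0$ show.

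Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on the problem data, but never on $T$, $h$, or the controller.

## IV. Refreshed-FTPL Algorithm

Algorithm 1 keeps its random perturbation for $H$ steps, so that the gain moves slowly. With $H=h$, it discards the perturbation before the adversary can react to it.

> **Algorithm 1: Refreshed-FTPL.**
> **Input:** horizon $T$; block length $H$.
> For $t=1,\dots,T$:
> 1. If $H$ divides $t-1$, draw a new $\Xi$ uniformly from $[0,\sqrt T]^{d_u\times d_x}$.
> 2. Choose $K_t=k_t(\Xi)\in\arg\min_{K\in\mathcal K}\big\{\sum_{s<t}F_s(K)-\langle\Xi,K\rangle\big\}$.
> 3. Apply $u_t=-K_tx_t$, and observe $w_t$ and $c_t$.

Line 2 is non-convex in general, and we make no claim about running time.

**Lemma 1 (Cost of Moving the Gain).** The functions $F_t$ are $L$-Lipschitz on $\mathcal K$ in the Frobenius norm, with $L=O(1)$. Every $\mathcal K$-valued controller satisfies

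$$\sum_{t=1}^Tc_t(x_{t+1},u_t)\le\sum_{t=1}^TF_t(K_t)+O\Big(\sum_{t<T}\|K_{t+1}-K_t\|_{\rm F}\Big).$$

*Proof:* All states have norm at most $W/\gamma$. The identity

$$x^K_{t+1}-x^{K'}_{t+1}=A_K(x^K_t-x^{K'}_t)-B(K-K')x_t^{K'}$$

gives $\|x^K_t-x^{K'}_t\|\le L_x\|K-K'\|$ with $L_x=\|B\|W/\gamma^2$. The first claim follows.

Let $\delta_t=\|x_t-x_t^{K_t}\|$, so $\delta_1=0$. Then $\|x_{t+1}-x_{t+1}^{K_t}\|\le\rho\delta_t$ and $\|u_t-u_t^{K_t}\|\le\kappa\delta_t$. Hence $c_t(x_{t+1},u_t)\le F_t(K_t)+(\rho+\kappa)\delta_t$. Summing $\delta_{t+1}\le\rho\delta_t+L_x\|K_{t+1}-K_t\|$ proves the second claim. ∎

**Lemma 2 (Convexity under Quadratic Invariance).** If $\mathcal K$ is QI, each $F_t$ is convex on $\mathcal K$.

*Proof:* Fix $K_0\in\mathcal K$ and write $K=K_0+\Delta$. Then

$$x_t^K=x_t^{K_0}-\sum_{s<t}A_{K_0}^{t-1-s}B\Delta x_s^K.$$

Multiplying by $\Delta$ and using (2) gives $\Delta x_t^K=\Delta x_t^{K_0}$. Substituting back shows that $x_t^K$ and $u^K_t=-K_0x^K_t-\Delta x_t^{K_0}$ are affine in $\Delta$. ∎

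## V. Policy Regret Analysis

### A. Upper Bounds

**Theorem 1 (Achievable Regret).**

1. If $\mathcal K$ is QI, a deterministic $\mathcal K$-valued controller has regret $O(\sqrt T)$ on every sequence.
2. For any $\mathcal K$ and $h\ge1$, Algorithm 1 with $H=h$ has expected regret $O(\sqrt T+T/h)$.

*Proof:* For part 1, run projected subgradient descent on the convex functions $F_t$ with step size $1/\sqrt T$. Its regret on these functions is $O(\sqrt T)$ [18], and its total movement is at most $L\sqrt T$. Lemma 1 gives the claim.

For part 2, fix the realized $F_1,\dots,F_T$. For any $\Xi$, put $F_0=-\langle\Xi,\cdot\rangle$. The be-the-leader inequality [14, Lemma 3.1] states that $\sum_{t=0}^TF_t(k_{t+1}(\Xi))\le\min_K\sum_{t=0}^TF_t(K)$. Also, $|F_0|=O(\sqrt T)$ on $\mathcal K$.

Let $\mathbb E_\Xi$ average over a uniform $\Xi$ with the functions $F_1,\dots,F_T$ held fixed. Lemma 3 in Appendix A gives $\mathbb E_\Xi\|k_{t+1}(\Xi)-k_t(\Xi)\|_{\rm F}=O(1/\sqrt T)$. Therefore, on every realization,

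$$\sum_{t=1}^T\mathbb E_\Xi F_t(k_t(\Xi))\le\min_{K\in\mathcal K}\sum_{t=1}^TF_t(K)+O(\sqrt T). \tag{3}$$

The perturbation in use at step $t$ was drawn after step $t-h$, so it is independent of $F_1,\dots,F_t$. Thus $\sum_tF_t(K_t)$ has the same expectation as the left side of (3), and $\mathbb E\|K_{t+1}-K_t\|_{\rm F}=O(1/\sqrt T)$ inside a block. There are at most $T/h$ block changes, each moving the gain by $O(1)$. Lemma 1 completes the proof. ∎

**Remark 2 (Controllers That Are Not Gain-Adaptive).** Simulate Algorithm 1 with $H=T$ for every $\Xi$ on the observed noise, and apply the average of the simulated inputs. By linearity, the state is the average of the simulated states. By Jensen's inequality, this deterministic controller has regret $O(\sqrt T)$ on every sequence. It also satisfies the constraints in Remark 1. So any larger lower bound is caused by the form $u_t=-K_tx_t$, not by safety or by the benchmark.

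### B. Lower Bounds

We compare the controller with two gains $K_\pm=K_0\pm\Delta$, and use the notation:

- $A_0\triangleq A_{K_0}$ and $A_\pm\triangleq A_{K_\pm}$;
- $z_t\triangleq(x_{t+1},u_t)$, with superscripts $\pm$ marking the trajectories of $K_\pm$;
- a bar for their mean and a hat for their half-difference, as in $\bar x_t=\frac12(x^+_t+x^-_t)$ and $\hat x_t=\frac12(x^+_t-x^-_t)$.

From (1),

$$\begin{aligned}\bar x_{t+1}&=A_0\bar x_t-B\Delta\hat x_t+w_t,&\bar u_t&=-K_0\bar x_t-\Delta\hat x_t,\\ \hat x_{t+1}&=A_0\hat x_t-B\Delta\bar x_t,&\hat u_t&=-K_0\hat x_t-\Delta\bar x_t.\end{aligned} \tag{4}$$

Since $\|A_0\|<1$, admissible noise can make $(\bar x_t)_{t\ge2}$ equal any prescribed sequence of sufficiently small amplitude.

The obstruction is that the mean trajectory can have zero state and non-zero input. For example, take $x_{t+1}=u_t+w_t$, with $w_t=1-\rho^2$ at odd steps and $w_t=0$ at even steps. Under the gains $\pm\rho$, the odd-step states tend to $\mp\rho$, while both odd-step inputs tend to $\rho^2$. No gain maps the mean state $0$ to the mean input $\rho^2$.

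**Theorem 2 (Unavoidable Regret).** For all sufficiently large $T$:

1. $\mathcal R_T(h)=\Omega(\sqrt T)$ for every $h$.
2. If $\mathcal K$ is not QI, then $\mathcal R_T(0)=\Omega(T)$.
3. If $\mathcal K$ is not QI, $A$ is invertible, and $B$ has full column rank, then $\mathcal R_T(h)=\Omega(T/h)$ for every $h\ge1$.

In all three parts, the noise sequence is fixed and may be revealed in advance.

*Proof:* *Part 1.* Take distinct $K_\pm\in\mathcal K$ and a small $\xi$ with $\Delta\xi\ne0$. Choose the noise so that $\bar x_t=\xi$ for $t\ge2$. By (4), $\hat u_t+K_0\hat x_t=-\Delta\xi$ for these $t$, and so $\sum_t\|\hat z_t\|^2=\Omega(T)$.

Let $c_t(z)=\theta_t\langle z-\bar z_t,\hat z_t\rangle/\|\hat z_t\|$ with independent uniform signs $\theta_t$, and let $c_t=0$ if $\hat z_t=0$. The controller's expected loss is zero. The better of $K_\pm$ pays $-\big|\sum_t\theta_t\|\hat z_t\|\big|$. Khintchine's inequality gives the claim.

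*Part 2.* Take $K_\pm$ and the noise from Lemma 4 in Appendix A. It provides $\alpha>0$ and integers $n\ge2$ and $t_0\ge1$ such that $\bar x_t=0$ and $\|\bar u_t\|\ge\alpha$ at every multiple $t>t_0$ of $n$. At these steps $\|u_t\|\le\kappa\|x_t-\bar x_t\|$, and hence

$$\alpha\le\|z_t-\bar z_t\|+\kappa\|z_{t-1}-\bar z_{t-1}\|. \tag{5}$$

After seeing $u_t$, the adversary picks $c_t(z)=\langle\theta_t,z-\bar z_t\rangle$, where $\theta_t$ is a unit vector aligned with $z_t-\bar z_t$. The losses of $K_\pm$ sum to zero. Thus the regret is at least $\sum_t\|z_t-\bar z_t\|$, which is $\Omega(T)$ by (5).

*Part 3.* By part 1, we may assume $h\le T/2$. Use the same gains and noise. Lemma 4 now also gives $\|\hat x_t\|\ge\alpha$, and hence $\alpha\le\|\hat z_t\|=O(1)$, for all $t\ge t_0$. For these $t$, define

$$s_t(z)=\frac{\langle z-\bar z_t,\hat z_t\rangle}{\|\hat z_t\|^2},\qquad r_t(z)=\|z-\bar z_t-s_t(z)\hat z_t\|.$$

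These are the position along, and the distance from, the line through $z_t^+$ and $z_t^-$. Write $s_t$ and $r_t$ for their values at $z_t$.

First, the controller cannot stay near the midpoint. Summing (5) and using $\|z_t-\bar z_t\|=O(|s_t|+r_t)$ gives

$$\sum_{t=t_0}^{T-h}(|s_t|+r_t)=\Omega(T). \tag{6}$$

Second, it cannot move along the line without leaving it. The linear map $(x,u)\mapsto x$ sends $z_t-\bar z_t$ to $x_{t+1}-\bar x_{t+1}$, and $\hat z_t$ to $\hat x_{t+1}$. The linear map $(x,u)\mapsto A^{-1}(x-Bu)$ sends $z_{t+1}-\bar z_{t+1}$ and $\hat z_{t+1}$ to the same two vectors. So $x_{t+1}-\bar x_{t+1}$ lies within $r_t$ of $s_t\hat x_{t+1}$ and within $O(r_{t+1})$ of $s_{t+1}\hat x_{t+1}$. Since $\|\hat x_{t+1}\|\ge\alpha$, there is a constant $C\ge1$ with

$$|s_{t+1}-s_t|\le C(r_t+r_{t+1}). \tag{7}$$

Let $\eta=\min\{\alpha,1/(4C)\}/h$. Put $\theta_t=\operatorname{sign}(s_{t-h})$ for $t\ge t_0+h$, and $\theta_t=0$ earlier. The adversary plays $c_t=0$ for $t<t_0$, and afterwards

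$$c_t(z)=\tfrac12\big(r_t(z)+\eta\,\theta_t\,s_t(z)\big).$$

This loss is convex and $1$-Lipschitz, and it is determined by $u_1,\dots,u_{t-h}$. The losses of $K_\pm$ again sum to zero. Using $\theta_ts_t\ge|s_{t-h}|-|s_t-s_{t-h}|$ and (7),

$$2\operatorname{Regret}_T\ge(1-2C\eta h)\sum_{t=t_0}^Tr_t+\eta\sum_{t=t_0}^{T-h}|s_t|\ge\eta\sum_{t=t_0}^{T-h}(r_t+|s_t|).$$

By (6), the right side is $\Omega(T/h)$. ∎

Theorems 1 and 2, with the trivial bound $\mathcal R_T(0)=O(T)$, give the following.

**Corollary 1 (Minimax Regret of Gain Adaptation).** If $\mathcal K$ is QI, then $\mathcal R_T(h)=\Theta(\sqrt T)$ for all $h$. Otherwise $\mathcal R_T(0)=\Theta(T)$, and if also $A$ is invertible and $B$ has full column rank, then

$$\mathcal R_T(h)=\Theta\Big(\sqrt T+\frac{T}{1+h}\Big)\qquad\text{for all }h\ge0.$$

In the last case, every fixed delay leaves linear regret, and regret $O(\sqrt T)$ requires $h=\Omega(\sqrt T)$. Parts 2 and 3 of Theorem 2 use only the inequality $\|u_t\|\le\kappa\|x_t\|$. Giving the controller a larger bounded gain set than the comparator therefore changes only the constants.

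### C. Lower Bound in the Fixed Quadratic Loss Case

The adversary in Theorem 2 chooses the losses. We now fix $c_t(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, let the adversary choose only the noise, and drop all restrictions on $K_t$. Strong convexity now helps the controller, since the mean of two trajectories costs less than the mean of their costs. The adversary has to overcome this advantage.

For controllable $(A,B)$, let $P\succ0$ be the stabilizing solution of the Riccati equation

$$P=Q+A^\top PA-A^\top PB\,\Sigma^{-1}B^\top PA,\qquad\Sigma\triangleq R+B^\top PB.$$

In this subsection, $K_0\triangleq\Sigma^{-1}B^\top PA$ is the LQR gain.

**Theorem 3 (Linear Regret under a Fixed Quadratic Loss).** Let $(A,B)$ be controllable. Suppose that $d_x\ge3$, or that $d_x=2$ and $A-BK_0$ has real eigenvalues. Then every neighborhood of $K_0$ contains stabilizing gains $K_\pm$ for which the following holds with some $\lambda>0$. For every sufficiently large $T$, there is a deterministic adversary with delay $0$ that forces, on every run of every gain-adaptive controller,

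$$\sum_{t=1}^Tc_t(x_{t+1},u_t)-\frac12\sum_{t=1}^T\big(F_t(K_+)+F_t(K_-)\big)\ge\lambda T. \tag{8}$$

In particular, the policy regret is linear for every $\mathcal K$ that has $K_0$ in its interior.

*Proof:* Change state coordinates so that $P=I$, and decrease $W$ so that the Euclidean $W$-ball is admissible. The Riccati equation becomes $I=A_0^\top A_0+Q+K_0^\top RK_0$, so $\|A_0\|<1$.

Every real square matrix has an invariant subspace of dimension one or two. By our hypothesis, $A_0$ therefore has a non-zero proper invariant subspace. Let $N$ be a maximal one, let $\Pi$ be the orthogonal projector onto $N$, and put $\Pi^\perp=I-\Pi$.

Lemma 5 in Appendix A provides an arbitrarily small $\Delta=\epsilon pq^\top$, where $\epsilon>0$, $q\perp N$ is a unit vector, and $b\triangleq Bp\notin N$. It also provides $\beta>0$ such that, for all vectors $\xi^+$ and $\xi^-$,

$$\max_{1\le j\le2d_x}\|\Pi(A_+^j\xi^++A_-^j\xi^-)\|\ge\beta\big(\|\Pi^\perp\xi^+\|+\|\Pi^\perp\xi^-\|\big). \tag{9}$$

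Fix such a $\Delta$ and some $\rho\in(0,1)$ with $\|A_0\|,\|A_\pm\|\le\rho$. The matrices $A_\pm=A_0\mp\epsilon bq^\top$ agree with $A_0$ on $N$, so noise in $N$ affects both comparators identically. Our adversary will play $w_t=0$ for all $t>T/2$.

*Step 1: A per-step lower bound.* Define

$$y_t=Ax_t+Bu_t,\qquad v_t=u_t+K_0x_t,\qquad e_t=y_t-\bar y_t.$$

The adversary knows $e_t$ when it chooses $w_t$. We use the classical completion of squares, a form of which also underlies [3]:

$$x_t^\top Qx_t+u_t^\top Ru_t+\|y_t\|^2=\|x_t\|^2+v_t^\top\Sigma v_t.$$

Since $x_{t+1}=y_t+w_t$, every trajectory satisfies

$$\sum_{t\le\tau}c_t(x_{t+1},u_t)=\sum_{t\le\tau}\big(v_t^\top\Sigma v_t+2\langle w_t,y_t\rangle+\|w_t\|^2\big)-x_{\tau+1}^\top(I-Q)x_{\tau+1}. \tag{10}$$

The comparators have bounded states, so each pays at most $C_1T$ for some constant $C_1$. If the controller pays at least $(C_1+1)T$, then (8) holds for any $\lambda\le1$. Otherwise, some $\tau\in[T/2,T]$ has $\|x_{\tau+1}\|=O(1)$. After step $\tau$, the controller's losses are non-negative and the comparators pay $O(1)$ in total. By (10), the left side of (8) is at least

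$$\sum_{t\le\tau}\Big(v_t^\top\Sigma v_t+2\langle w_t,e_t\rangle-\tfrac12\sum_\pm(v^\pm_t)^\top\Sigma v^\pm_t\Big)-O(1). \tag{11}$$

We apply the following fact twice: if $0\le a_t\le\rho a_{t-1}+a'_t$ and $a_0=0$, then $\sum a_t^2\le(1-\rho)^{-2}\sum(a'_t)^2$.

- Invariance of $N$ gives $\|\Pi^\perp x^\pm_{t+1}\|\le\rho\|\Pi^\perp x_t^\pm\|+\|\Pi^\perp w_t\|$. Since $v_t^\pm=\mp\Delta\Pi^\perp x^\pm_t$, we get $\sum_{t\le\tau}\|v_t^\pm\|^2=O(\sum_{t\le\tau}\|\Pi^\perp w_t\|^2)$.
- We have $e_t=A_0e_{t-1}+B(v_t-\bar v_t)$ with $e_0=0$. Hence $\sum_{t\le\tau}\|e_t\|^2=O(\sum_{t\le\tau}(v_t^\top\Sigma v_t+\|\bar v_t\|^2))$.

So there are constants $\alpha,C>0$ such that (11) is at least $\sum_{t\le\tau}g_t-O(1)$, where

$$g_t\triangleq\alpha\|e_t\|^2+2\langle w_t,e_t\rangle-C\|\Pi^\perp w_t\|^2.$$

Steps without noise have $g_t\ge0$.

*Step 2: The adversary.* Let $\sigma\in(0,1)$ be small, with $\sigma^{2/3}\le W$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below are independent of $\sigma$. Choose $m$ with $\rho^m\le\sigma^2$, and put $\ell=m+2+2d_x$. The adversary plays $\lfloor T/(2\ell)\rfloor$ consecutive episodes of length $\ell$. The noise is zero except as specified here.

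1. *Wait.* Let $m$ steps pass, and call the next step $t$.
2. *Probe.* Play $w_t\in\{\sigma q,-\sigma q\}$, with the sign chosen so that $\langle w_t,e_t\rangle\ge0$.
3. *Reset.* If $\|y_{t+1}\|>\sigma^{2/3}$, do nothing more in this episode. Otherwise play $w_{t+1}=-y_{t+1}$.
4. *Push.* Let $j$ attain the maximum in (9) for $\xi^\pm=x^\pm_{t+2}$. At step $t'=t+1+j$, play $w_{t'}=W\,\Pi e_{t'}/\|\Pi e_{t'}\|$. Step 3 shows that the denominator is non-zero.

*Step 3: Every episode contributes a positive amount.* After the wait, $\|x_t^\pm\|=O(\sigma^2)$. The probe has $g_t\ge-C\sigma^2$ and gives $x^\pm_{t+1}=w_t+O(\sigma^2)$. Therefore

$$\|\bar y_{t+1}\|=O(\sigma),\qquad y^+_{t+1}-y^-_{t+1}=-2\epsilon(q^\top w_t)\,b+O(\sigma^2). \tag{12}$$

Suppose first that $\|y_{t+1}\|>\sigma^{2/3}$. For small $\sigma$ we then have $\|e_{t+1}\|\ge\sigma^{2/3}/2$. The sum of $g$ over the episode is at least $\alpha\sigma^{4/3}/4-C\sigma^2$.

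Suppose instead that the reset occurs. Then $w_{t+1}$ and $e_{t+1}$ are $O(\sigma^{2/3})$, so $g_{t+1}\ge-O(\sigma^{4/3})$. Moreover, $x_{t+2}=0$. Because the controller is gain-adaptive, its states and inputs remain zero through step $t'$, whatever gains it selects. Hence

$$e_{t'}=-\tfrac12\big(A_+^jx^+_{t+2}+A_-^jx^-_{t+2}\big).$$

The reset is common to both comparators, so $x^+_{t+2}-x^-_{t+2}=y^+_{t+1}-y^-_{t+1}$. By (12), for small $\sigma$,

$$\|\Pi^\perp x^+_{t+2}\|+\|\Pi^\perp x^-_{t+2}\|\ge\epsilon\sigma\|\Pi^\perp b\|.$$

By (9), $\|\Pi e_{t'}\|=\Omega(\sigma)$. The push lies in $N$, so $g_{t'}\ge2W\|\Pi e_{t'}\|=\Omega(\sigma)$. The sum of $g$ over the episode is at least $\Omega(\sigma)-O(\sigma^{4/3})$.

Fix $\sigma$ small enough that the bounds in both cases exceed some $\delta>0$. All episodes end by step $\tau$, so $\sum_{t\le\tau}g_t\ge\delta\lfloor T/(2\ell)\rfloor$. This proves (8). ∎

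**Remark 3 (Scope).** The quadrotor model in [1] is controllable, has six states, and uses $Q=I$ and $R=I$, so Theorem 3 applies to it. For any deterministic gain-adaptation rule, the resulting noise is a fixed sequence. Unrestricted controllers achieve regret $O(\log^3T)$ on the same problem [3]. The only property of the controller used in the proof is that $x_t=0$ implies $u_t=0$. Thus *every controller with sublinear policy regret must sometimes apply a non-zero input while the state is exactly at its target.* The hypothesis on $d_x$ cannot be dropped altogether (Appendix B).

## VI. Conclusion

We studied whether adapting a feedback gain suffices to compete with the best fixed gain in closed loop. For convex losses and an adversary without delay, it suffices exactly under quadratic invariance. Otherwise, under the stated rank conditions, the minimax regret with delay $h$ is $\Theta(\sqrt T+T/(1+h))$ (Corollary 1). Without delay, linear regret persists in standard linear-quadratic problems (Theorem 3). These results do not contradict the one-step guarantee of [1]. They show that, in general, no change to its update rule can turn that guarantee into sublinear policy regret.

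**Future Work.** Our upper bounds assume a time-invariant gain set, and we have not optimized the constants. We leave open the delayed rate without the rank conditions. For fixed quadratic losses, we leave open the delayed rate and the classification of the one- and two-state systems not covered by Theorem 3.

## Appendix

### A. Supporting Lemmas

The first lemma is a variant, for uniform perturbations, of the stability estimate in [13].

**Lemma 3 (Stability of the Perturbed Leader).** In Algorithm 1, for fixed $F_1,\dots,F_t$, we have $\mathbb E_\Xi\|k_{t+1}(\Xi)-k_t(\Xi)\|_{\rm F}\le8d^2\kappa L/\sqrt T$, where $d=d_ud_x$.

*Proof:* The function $\Phi(\Xi)=\max_{K\in\mathcal K}\{\langle\Xi,K\rangle-\sum_{s=1}^{t-1}F_s(K)\}$ is convex, and $\kappa$-Lipschitz in each entry. Put $Z=k_{t+1}(\Xi)-k_t(\Xi)$. By optimality of $k_{t+1}(\Xi)$ and the Lipschitz bound on $F_t$, the point $k_{t+1}(\Xi)$ attains $\Phi(\Xi)$ up to $L\|Z\|_{\rm F}$. Testing $\Phi(\Xi+Y)$ at $k_{t+1}(\Xi)$ and $\Phi(\Xi-Y)$ at $k_t(\Xi)$ gives

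$$\Phi(\Xi+Y)+\Phi(\Xi-Y)-2\Phi(\Xi)\ge\langle Y,Z\rangle-L\|Z\|_{\rm F}.$$

Let $r=2L\sqrt d$. Let $D_i\ge0$ be the left side when $Y$ has $i$-th entry $\pm r$ and all other entries zero; it does not depend on the sign. Choosing the entry of $Z$ of largest magnitude yields $L\|Z\|_{\rm F}\le\sum_iD_i$.

As a function of the $i$-th entry $s$ of $\Xi$, we have $D_i=\varphi(s)-\varphi(s-r)$, where $\varphi(s)=\Phi(s+r)-\Phi(s)$ satisfies $|\varphi|\le\kappa r$. The integral of $D_i$ over $[0,\sqrt T]$ therefore telescopes to at most $2\kappa r^2$. So $\mathbb E_\Xi D_i\le2\kappa r^2/\sqrt T$, and the claim follows. ∎

**Lemma 4 (Zero Mean State with Non-Zero Mean Input).** If $\mathcal K$ is not QI, there exist $K_\pm\in\mathcal K$, an admissible noise sequence, $\alpha>0$, and integers $n,t_0\ge2$ such that, for all $t\ge t_0$:

1. $\bar x_t=0$ and $\|\bar u_t\|\ge\alpha$ whenever $n$ divides $t$;
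2. $\|\hat x_t\|\ge\alpha$, provided $B$ has full column rank.

*Proof:* By continuity, $\Delta A_0^jB\Delta\ne0$ for some $j\ge0$, some $\Delta\in\mathcal D$, and some $K_0$ in the relative interior of $\mathcal K$.

If $B$ has full column rank, we may also assume $A_0B\Delta\ne0$. This is automatic if $j\ge1$. If $j=0$, then $B\Delta B\Delta\ne0$, and moving $K_0$ to $K_0+\epsilon\Delta$ changes $A_0B\Delta$ by $-\epsilon B\Delta B\Delta$. Finally, scale $\Delta$ so that $K_0\pm\Delta\in\mathcal K$.

Consider $n$-periodic sequences $(\xi_t)_{t\in\mathbb Z}$ with $\xi_0=0$ and free $\xi_1,\dots,\xi_{n-1}$. Define the periodic sequence

$$\zeta_t=-\sum_{i\ge0}A_0^iB\Delta\,\xi_{t-1-i}=-\sum_{i=0}^{n-1}A_0^i(I-A_0^n)^{-1}B\Delta\,\xi_{t-1-i}.$$

Since $A_0^n\to0$, we can fix $n>j+2$ so large that $\Delta\zeta_0$ depends non-trivially on the free variable $\xi_{-1-j}$. In the full-rank case, each $\zeta_t$ also has non-zero coefficients on both $\xi_{t-1}$ and $\xi_{t-2}$, at least one of which is free.

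A real vector space is not a finite union of proper subspaces. So some choice of $\xi$ has $\Delta\zeta_0\ne0$ and, in the full-rank case, $\zeta_t\ne0$ for all $t$. Scale $\xi$ down and choose the noise so that $\bar x_t=\xi_t$ for $t\ge2$. By (4), $\hat x_t-\zeta_t\to0$, and $\bar u_t=-\Delta\hat x_t$ whenever $n$ divides $t$. Both claims follow. ∎

**Lemma 5 (Observability of the Two Comparators).** Let $(A_0,B)$ be controllable, and let $N\ne\{0\}$ be a maximal proper $A_0$-invariant subspace. There exist a unit vector $q\perp N$ and a vector $p$ with $b=Bp\notin N$ such that, for all but finitely many $\epsilon>0$, the matrices $A_\pm=A_0\mp\epsilon bq^\top$ satisfy (9) with some $\beta>0$.

*Proof:* By controllability, $\Pi^\perp B\ne0$, and $\Pi A_0^iB\ne0$ for some $i$. Choose $p$ outside the kernels of both matrices. Then $b\notin N$, and the rational function $\psi(\mu)=\Pi(\mu I-A_0)^{-1}b$ is not identically zero. Let $q$ be any unit vector orthogonal to $N$.

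By maximality of $N$, the map $A'=\Pi^\perp A_0|_{N^\perp}$ has no non-trivial invariant subspace. Hence its characteristic polynomial $\chi$ is irreducible over $\mathbb R$, and $\Pi^\perp b$ is a cyclic vector for $A'$. The polynomial

$$\nu(\mu)=\chi(\mu)\,q^\top(\mu I-A')^{-1}\Pi^\perp b$$

is therefore non-zero. Its degree is smaller than that of $\chi$, so the two have no common root.

By the matrix determinant lemma, the spectrum of $A_\pm$ consists of the spectrum of $A_0|_N$ and the set $\Lambda_\pm$ of roots of $\chi\pm\epsilon\nu$. Each complex number is a root of $\chi+s\nu$ for at most one real $s$. Thus $\Lambda_+\cap\Lambda_-=\emptyset$. Also, for all but finitely many $\epsilon$, both sets avoid $0$, the spectrum of $A_0$, and the zeros of $\psi$. Fix such an $\epsilon$.

Let $V$ be the space of complex pairs $(\xi^+,\xi^-)$ on which the left side of (9) vanishes. By the Cayley–Hamilton theorem, $V$ is invariant under $M=\operatorname{diag}(A_+,A_-)$.

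Suppose $M|_V$ has an eigenvalue $\mu\in\Lambda_+$. Since $\mu$ is not an eigenvalue of $A_-$, its eigenvector has the form $(\xi,0)$. The equation $A_+\xi=\mu\xi$ makes $\xi$ a non-zero multiple of $(\mu I-A_0)^{-1}b$. Then $\Pi A_+\xi=0$ gives $\mu\psi(\mu)=0$, a contradiction. The same argument excludes $\Lambda_-$.

So $V$ lies in the sum of the remaining generalized eigenspaces of $M$, which is the complexification of $N\times N$. Both sides of (9) are seminorms on a finite-dimensional space, and the kernel of the left side is contained in that of the right. Hence (9) holds for some $\beta>0$. ∎

### B. Discussion on Scalar Systems

Theorem 3 can fail when $d_x=1$. Take $A=0$, $B=1$, and $c_t(x,u)=x^2+2u^2$, for which the LQR gain is $0$. Define

$$\phi(K,\omega)=\frac{1+2K^2}{|1+Ke^{i\omega}|^2}.$$

Since $\partial_K^2\phi(0,\omega)=2+8\cos^2\omega\ge2$, there is $\kappa\in(0,1)$ such that $\phi(\cdot,\omega)$ is convex on $\mathcal K=[-\kappa,\kappa]$ for every $\omega$.

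Split time into blocks of length $H$, and let $\tilde w(\omega)$ be the Fourier transform of the noise in one block. By Parseval's identity, the infinite-horizon loss of the gain $K$, started from rest and driven by that noise alone, is

$$\frac1{2\pi}\int_0^{2\pi}\phi(K,\omega)\,|\tilde w(\omega)|^2\,d\omega.$$

This function of $K$ is convex and $O(H)$-Lipschitz. By exponential stability, it differs by $O(1)$ from the loss of $K$ during the block from any initial state of size at most $W/(1-\kappa)$.

Hold the gain fixed within each block, and update it between blocks by projected gradient descent on these functions. The policy regret is $O(H\sqrt{T/H}+T/H)$. With $H=\lceil T^{1/3}\rceil$, this deterministic gain-adaptive controller has regret $O(T^{2/3})$ on every noise sequence.
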